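# Upper Semicontinuity Characterizes the MMSE Under Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a noise $M$ is independent of a parameter $X$ and a measurement $Y$, the minimum mean square error (MMSE) in estimating $X$ from $Y+\lambda M$ is continuous at $\lambda=0$. We ask which curves $\lambda\mapsto\mathrm{MMSE}(X|Y+\lambda M)$ occur when $M$ may depend on $(X,Y)$. Let $Y$ have a density. We prove that a non-negative function that stays uniformly below the prior variance on $\lambda\ne0$ is such a curve if and only if it is upper semicontinuous and has the right value at zero. A single noise attains the prescribed value at every real gain. Under a gap condition, the distribution of the noise can be prescribed too. When $X$ and $Y$ are independent, the channel from $X$ to $Y+\lambda M$ can be made exactly equivalent to an erasure channel with a prescribed upper semicontinuous erasure probability, which fixes all Bregman and metric costs at once. The proofs combine a Kakeya-type construction with Baire's theorem.

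## I. Introduction

The MMSE is usually studied as a function of the noise level. For independent Gaussian noise this function is monotone and smooth [1]. Under general perturbations of the joint distribution, however, the MMSE can jump [2], [3].

Domanovitz and Khina [4] proved that the MMSE is upper semicontinuous (u.s.c.) whenever the second moments of the parameter converge, and that a Markov condition upgrades this to continuity. Their first application is

$$\lim_{\lambda\to0}\mathrm{MMSE}(X|Y+\lambda M)=\mathrm{MMSE}(X|Y)\tag{1}$$

for every noise $M$ independent of $(X,Y)$. One of their counterexamples has the same additive form, with a discrete $Y$ and $M=X$. This suggests two questions.

- *Continuous measurements.* Can a fixed dependent noise violate (1) when $Y$ is, say, Gaussian?
- *Shape of the curve.* The measurements $Y+\lambda M$ lie on a straight line, and any two of them determine all the others. Does this force any regularity on their MMSEs beyond upper semicontinuity?

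We show that below the prior variance it forces none, for every pair $(X,Y)$ in which $Y$ has a probability density function (PDF). For instance, there are standard Gaussian variables $X,Y,M$ such that $X$ is independent of $Y$ and independent of $M$, yet $X$ is a function of $Y+\lambda M$ for every $\lambda\neq0$. Another Gaussian noise makes $X$ recoverable exactly when $\lambda$ is irrational.

Section II reviews earlier work. Section III characterizes the MMSE curves and examines the hypotheses. Section IV treats erasure channels and general costs, and Section V lists open problems. The longer proofs are in the appendices.

### A. Notation

The random vectors (RVecs) $X\in\mathbb R^k$ and $Y\in\mathbb R^d$ are fixed. Except in Section IV, $\mathrm E|X|^2<\infty$, where $|\cdot|$ is the Euclidean norm.

| Symbol | Meaning |
|---|---|
| $V$, $m_0$ | The total variance of $X$, and $\mathrm{MMSE}(X\mid Y)$ |
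| $\mathrm{Leb}$ | Lebesgue measure |
| a.c. measure | A finite non-negative measure with a density, identified with that density |
| $\lVert\cdot\rVert_1$, $\lVert\cdot\rVert_2$ | Total variation ($L^1$) norm, and $L^2$ norm of a density |
| $d_{\rm BL}$ | Bounded-Lipschitz distance, which metrizes weak convergence and is at most the $L^1$ distance |
| $\pi_\lambda(y,u)$ | $(y+\lambda u)/\sqrt{1+\lambda^2}$ for $y,u\in\mathbb R^d$, with $\pi_\infty(y,u)=u$ |
| $\pi_\lambda\mu$ | The image of a measure $\mu$ on $\mathbb R^{2d}$ under $\pi_\lambda$ |

## II. Discussion of Existing Results

**Definition II.1 (MMSE curve).** A *noise* is an RVec $M\in\mathbb R^d$ jointly distributed with $(X,Y)$, possibly on an enlarged probability space. As in (1), no moments of $M$ are required. Let $\mathcal P$ be the set of all resulting laws of $(X,Y,M)$, with the weak topology. The *MMSE curve* of $P\in\mathcal P$ is

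$$m_P(\lambda)=\mathrm{MMSE}(X|Y+\lambda M)=\inf_g\mathrm E|X-g(Y+\lambda M)|^2,\qquad\lambda\in\mathbb R .$$

We call $P$ *regular* if $(Y,M)$ has a joint PDF.

Clearly $0\le m_P\le V$ and $m_P(0)=m_0$. The next theorem, which extends a result of Wu and Verdú [2] for bounded parameters, shows that $m_P$ is also u.s.c.

**Theorem II.1 ([4, Theorem III.1]).** *If $(X_n,Y_n)\to(X,Y)$ in distribution, and the second moments of the entries of $X_n$ converge to the finite second moments of those of $X$, then*

$$\limsup_{n\to\infty}\mathrm{MMSE}(X_n|Y_n)\le\mathrm{MMSE}(X|Y).$$

**Example II.1 ([4, Example II.2]).** Let $Y$ be a fair bit, let $X$ be independent of $Y$ and uniform on $[0,1]$, and let $M=X$. The curve equals $1/12$ at zero and vanishes for $0<|\lambda|\le1$.

Here the noise writes $X$ into the gaps of the support of $Y$. If $(Y,M)$ has a joint PDF, the curve is continuous (Lemma A.2). The interesting case is therefore a singular law of $(Y,M)$ whose first marginal has a PDF. To our knowledge, the set of possible curves has not been studied.

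The closest results are geometric, since $Y+\lambda M$ is a projection of $(Y,M)$. Talagrand [5] constructed compact planar sets whose projections have lengths given by a prescribed u.s.c. function of the direction. Falconer [6] prescribed the projections themselves, up to null sets, in almost every direction; see also [7]. Tasso [8] showed that if typical projections of a measure are singular, then they are almost surely injective.

Our theorems are estimation counterparts of Talagrand's, but they need a different kind of control. To bound the MMSE from below, the projected *measures* belonging to different values of $X$ must overlap by a prescribed amount. This must hold in every direction, while the law of $(X,Y)$ is kept exactly.

Two ideas in our proofs are borrowed. The binary-digit measure in Lemma B.1 is a variant of Keich's construction of Besicovitch sets [9]. The use of Baire's theorem follows Körner's approach to Besicovitch sets [10] and the subsolution method of convex integration [11].

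## III. Main Results

**Theorem III.1 (Characterization of MMSE curves).** *Let $Y$ have a PDF, and let $m:\mathbb R\to[0,\infty)$ satisfy $\sup_{\lambda\ne0}m(\lambda)<V$. There is a noise $M$ with*

$$\mathrm{MMSE}(X|Y+\lambda M)=m(\lambda)\qquad\text{for every }\lambda\in\mathbb R\tag{2}$$

*if and only if $m$ is u.s.c. and $m(0)=m_0$.*

The noise in this theorem may have heavy tails. Its distribution can be chosen in advance if $m$ lies uniformly below a reference curve.

**Theorem III.2 (Prescribed noise distribution).** *Let $G$ be a noise and let $m:\mathbb R\to[0,\infty)$. Assume that*

1. *$(Y,G)$ has a joint PDF;*
2. *$m$ is u.s.c. and $m(0)=m_0$;*
3. *$\inf_{\lambda\ne0}\{\mathrm{MMSE}(X|Y+\lambda G)-m(\lambda)\}>0$.*

*Then (2) holds for a noise $M$ distributed as $G$. The law of $(X,Y,M)$ can be taken arbitrarily close to that of $(X,Y,G)$ in the weak topology.*

For example, $G$ may be an independent Gaussian, or independent and uniform on a tiny cube. In both cases requirement 3 holds whenever $\sup_{\lambda\ne0}m(\lambda)<m_0$.

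The proofs use three lemmata. The first is the main construction. At each gain, it moves a prescribed part of each of several measures onto a small set reserved for that measure, and it leaves the projection of the rest almost unchanged.

**Lemma III.1 (Selective disclosure).** *Let $(\mu_s)$ be a finite family of a.c. measures on $\mathbb R^{2d}$. Let $p_s:\mathbb R\times\mathbb R^{2d}\to[0,1]$ be continuous functions that vanish for $\lambda$ outside a compact set $K\subset\mathbb R\setminus\{0\}$. Put $\mu_{s,\lambda}=(1-p_s(\lambda,\cdot))\mu_s$. For every $\epsilon>0$ there are a.c. measures $\nu_s$ such that*

1. *$\pi_0\nu_s=\pi_0\mu_s$, $\pi_\infty\nu_s=\pi_\infty\mu_s$, and $\sum_s d_{\rm BL}(\nu_s,\mu_s)\le\epsilon$;*
2. *for every $\lambda\in\mathbb R$ there are disjoint Borel sets $E_{s,\lambda}\subset\mathbb R^d$ with $\sum_s\mathrm{Leb}(E_{s,\lambda})\le\epsilon$ and*

$$\sum_s\big\|(\pi_\lambda\nu_s)|_{E_{s,\lambda}^c}-\pi_\lambda\mu_{s,\lambda}\big\|_1\le\epsilon .\tag{3}$$

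The other two lemmata lower and raise a curve.

**Lemma III.2.** *Let $P\in\mathcal P$ be regular, and let $p:\mathbb R\to[0,1]$ be continuous with compact support in $\mathbb R\setminus\{0\}$. There are regular $P_n\to P$ in $\mathcal P$, with the same noise distribution as $P$, such that $m_{P_n}\to(1-p)m_P$ uniformly on $\mathbb R$.*

**Lemma III.3.** *Let $Y$ have a PDF. If $h:\mathbb R\to\mathbb R$ is u.s.c., $h(0)=m_0$, and $\sup h<V$, then $m_P\ge h$ on $\mathbb R$ for some regular $P\in\mathcal P$.*

Lemma III.1 is proved in Appendix B, and Lemmata III.2 and III.3 in Appendix C.

*Proof of Theorems III.1 and III.2.* Necessity in Theorem III.1 follows from Theorem II.1. For the constructions, note that $m$ is bounded, and define

$$\psi_j(\lambda)=\frac1j+\sup_{\lambda'}\{m(\lambda')-j|\lambda-\lambda'|\},\qquad K_j=\{\lambda:1/j\le|\lambda|\le j\}.\tag{4}$$

Each $\psi_j$ is continuous and at least $m+1/j$. Since $m$ is u.s.c., $\psi_j\to m$ pointwise. Fix continuous functions $\chi_j:\mathbb R\to[0,1]$ equal to one on $K_j$ and to zero outside $K_{j+1}$.

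For a regular $P$, apply Lemma III.2 with $p=\chi_j\,(1-\psi_j/\max\{m_P,\psi_j\})$. This gives regular $P_n\to P$ and positive $\epsilon_n\to0$ such that

$$m_{P_n}\ge\min\{m_P,\psi_j\}-\epsilon_n\ \text{ on }\mathbb R,\qquad m_{P_n}\le\psi_j+\epsilon_n\ \text{ on }K_j.\tag{5}$$

Let $\mathcal S\subset\mathcal P$ be a non-empty set of regular laws with $m_P\ge m$, to be chosen below. Its closure $\overline{\mathcal S}$ is completely metrizable. The map $(P,\lambda)\mapsto m_P(\lambda)$ is jointly u.s.c. (Lemma A.2). Hence $m_P\ge m$ throughout $\overline{\mathcal S}$ and, as $K_j$ is compact, the set

$$\mathcal U_j=\{P\in\overline{\mathcal S}:m_P<\psi_j+1/j\text{ on }K_j\}$$

is relatively open. If every $\mathcal U_j$ is dense, then $\bigcap_j\mathcal U_j$ is dense by Baire's theorem, and each of its members satisfies (2). It therefore suffices to approximate every $P\in\mathcal S$ by members of $\mathcal S\cap\mathcal U_j$.

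*Theorem III.2.* Let $\mathcal S$ consist of the regular laws whose noise is distributed as $G$ and for which $\inf_{\lambda\neq0}(m_P-m)>0$. It contains the law of $(X,Y,G)$. For $P\in\mathcal S$, (5) gives $P_n\in\mathcal S\cap\mathcal U_j$ for large $n$. Weak limits preserve the noise distribution, so the theorem follows.

*Theorem III.1.* If $m_0=V$, apply Theorem III.2 with an independent Gaussian $G$, whose curve is identically $V$.

Otherwise $\sup_{\mathbb R}m<V$. Let $\mathcal S$ consist of all regular laws with $m_P\ge m$. It is non-empty by Lemma III.3. Given $P\in\mathcal S$, take $P_n$ from (5), so that $m_{P_n}\ge m-\epsilon_n$. For large $n$, put

$$t_n=\sqrt{\epsilon_n},\qquad h_n=m+\frac{1-t_n}{t_n}\,(m-m_{P_n}).$$

The function $h_n$ is u.s.c., because $m_{P_n}$ is continuous. Also $h_n(0)=m_0$ and $\sup h_n\le\sup m+t_n<V$. Lemma III.3 gives a regular $P_n'$ with $m_{P_n'}\ge h_n$.

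The mixture $Q_n=(1-t_n)P_n+t_nP_n'$ is regular, and by concavity

$$m_{Q_n}\ge(1-t_n)m_{P_n}+t_nh_n=m .$$

Since $\|Q_n-P_n\|_1\le2t_n$, we have $Q_n\to P$, and $m_{Q_n}-m_{P_n}\to0$ uniformly by Lemma A.2. Thus $Q_n\in\mathcal S\cap\mathcal U_j$ for large $n$. ∎

For an informative measurement, Theorem III.1 describes every possible small-noise behavior.

**Corollary III.1 (Vanishing noise).** *Let $Y$ have a PDF and let $m_0<V$. A non-negative function agrees near zero with an MMSE curve if and only if it is u.s.c. near zero and equals $m_0$ at zero.*

*Proof.* Such a function has supremum less than $V$ on some interval $[-a,a]$. Extend it by zero outside this interval and apply Theorem III.1. ∎

**Corollary III.2 (Gains of perfect recovery).** *Let $Y$ have a PDF, let $m_0>0$, and fix any noise distribution with a PDF. As $M$ ranges over the noises with this distribution, the sets*

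$$\{\lambda:X\text{ is almost surely a function of }Y+\lambda M\}$$

*are exactly the $G_\delta$ subsets of $\mathbb R\setminus\{0\}$.*

*Proof.* The set equals $\bigcap_n\{m_P<1/n\}$, which is a $G_\delta$ set that omits zero. Conversely, given open sets $O_n\subset\mathbb R\setminus\{0\}$, put $m(0)=m_0$ and

$$m(\lambda)=\frac{m_0}{2}\sum_{n\ge1}2^{-n}\,\mathbf 1\{\lambda\notin O_n\},\qquad\lambda\ne0 .$$

This function is u.s.c. and vanishes exactly on $\bigcap_nO_n$. Apply Theorem III.2 with an independent $G$. ∎

Recovery at exactly the irrational gains is thus possible, whereas recovery at exactly the non-zero rational gains is not.

We now turn to the hypotheses. The PDF assumption cannot simply be dropped, because a discrete measurement links the values of the curve at different gains.

**Example III.1.** Let $X=Y$ be Rademacher, and let $\alpha_\pm$ be the law of $M$ given $Y=\pm1$. Put $b(t)=\frac12\|\alpha_+*\delta_t-\alpha_-\|_1$. Then $b(2/\lambda)=\mathrm E\big|\mathrm E[X|Y+\lambda M]\big|$, so

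$$b(2/\lambda)^2\le1-m_P(\lambda)\le b(2/\lambda).$$

The triangle inequality and translation invariance give $b(4)\le b(2)+2b(3)$. Hence $m_P(1)\ge0.99$ and $m_P(2/3)\ge0.99$ together force $m_P(1/2)\ge0.7$.

There is also rigidity at the level $V$.

**Lemma III.4.** *Suppose that $V-m_P(\lambda)=O(|\lambda-\lambda_0|^n)$ as $\lambda\to\lambda_0$, for every $n$. Assume either that $\mathrm Ee^{t|M|}<\infty$ for all $t$, or that $\lambda_0\ne0$ and $\mathrm Ee^{t|Y|}<\infty$ for all $t$. Then $m_P\equiv V$.*

*Proof.* In the first case, for each $\omega\in\mathbb R^d$ the function

$$F_\omega(\lambda)=\mathrm E\big[(X-\mathrm EX)e^{i\langle\omega,Y+\lambda M\rangle}\big]$$

is entire. Conditioning on $Y+\lambda M$ gives $|F_\omega(\lambda)|^2\le V-m_P(\lambda)$ for real $\lambda$, so $F_\omega\equiv0$. By Fourier uniqueness, $\mathrm E[X|Y+\lambda M]=\mathrm EX$ for all $\lambda$.

In the second case, apply this argument to $M+\tau Y$ at $\tau=1/\lambda_0$. It gives $m_P=V$ away from zero, and upper semicontinuity gives $m_P(0)=V$. ∎

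Taking $Y$ Gaussian shows that the bound in Theorem III.1 cannot be relaxed to $m\le V$. Likewise, requirement 3 of Theorem III.2 cannot be relaxed to a pointwise strict inequality: take independent Gaussian $X,Y,G$ and $m(\lambda)=V(1-e^{-1/\lambda^2})$, with $m(0)=V$.

## IV. Extension: General Costs

When $X$ and $Y$ are independent, we can prescribe the whole channel at every gain. No moments of $X$ are needed.

**Theorem IV.1 (Exact erasure channels).** *Let $X$ and $Y$ be independent, and let $Y$ and $G$ each have a PDF on $\mathbb R^d$. Let $e:\mathbb R\to[0,1]$ be u.s.c., with $e(0)=1$ and $\sup_{\lambda\ne0}e(\lambda)<1$. There is a noise $M$, distributed as $G$ and independent of $X$, with the following property. For every $\lambda\in\mathbb R$ there is a Borel map $D_\lambda:\mathbb R^d\to\mathbb R^k\cup\{?\}$ such that $T_\lambda=D_\lambda(Y+\lambda M)$ satisfies:*

1. *given $X$, the variable $T_\lambda$ equals $?$ with probability $e(\lambda)$, and equals $X$ otherwise;*
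2. *$X$ and $Y+\lambda M$ are conditionally independent given $T_\lambda$.*

The proof is in Appendix D. The theorem says that the additive channel and the erasure channel are each a garbling of the other. Taking $e=0$ away from zero gives the Gaussian triple described in Section I.

**Corollary IV.1.** *Let $M$ be the noise of Theorem IV.1. For every measurable cost $c\ge0$ with $c(x,x)=0$ and $c_0=\inf_{\hat x}\mathrm E\,c(X,\hat x)<\infty$,*

$$\inf_g\mathrm E\,c\big(X,g(Y+\lambda M)\big)=e(\lambda)\,c_0\qquad\text{for every }\lambda .$$

*If $X$ is discrete with finite entropy, then also $I(X;Y+\lambda M)=(1-e(\lambda))H(X)$.*

*Proof.* Given an erasure, $X$ has its prior law and is independent of the measurement. Otherwise $X$ is known exactly. ∎

One noise therefore serves simultaneously for the Bregman, metric, and generalized-metric costs considered in [4].

## V. Discussion and Future Work

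Below the prior variance, the semicontinuity theorem of [4] is the only restriction on an MMSE curve besides its value at zero. This remains true although the parameter is fixed, the measurement has a PDF, and the perturbation is a multiple of one noise. Moreover, no choice of a PDF for the noise can replace the Markov condition.

Our noises come from a category argument, and their decoders use the exact gain. We obtain no bound on the precision needed to decode.

Several cases remain open. We have not classified the curves that approach $V$ on $\lambda\neq0$, where Lemma III.4 shows that further constraints appear. We also do not know whether Theorem III.1 holds for every atomless $Y$, or what replaces it for several noises with separate gains.

## Appendix A. Background on Projections and the MMSE

**Lemma A.1.** *Let $\mu$ be an a.c. measure on $\mathbb R^{2d}$. Then $\pi_\lambda\mu$ is $L^1$-continuous in $\theta=\arctan\lambda\in(-\pi/2,\pi/2]$, and $\sup_\lambda\pi_\lambda\mu(E)\to0$ as $\mathrm{Leb}(E)\to0$. If $\mu$ has a smooth density supported in $\{|z|\le R\}$, the dependence on $\theta$ is Lipschitz with constant $R\|\nabla\mu\|_1$.*

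*Proof.* The map $\pi_\lambda$ is the first component of the rotation

$$(y,u)\mapsto(y\cos\theta+u\sin\theta,\ -y\sin\theta+u\cos\theta).$$

Rotations act continuously on $L^1$, with the stated Lipschitz bound on smooth densities, and taking a marginal is a contraction. The image of $[-\pi/2,\pi/2]$ is thus compact in $L^1$, and hence uniformly integrable. ∎

**Lemma A.2.**

1. *The map $(P,\lambda)\mapsto m_P(\lambda)$ is u.s.c. on $\mathcal P\times\mathbb R$ and concave in $P$.*
2. *If $P_n,Q_n\in\mathcal P$ and $\|P_n-Q_n\|_1\to0$, then $m_{P_n}-m_{Q_n}\to0$ uniformly.*
3. *If $P$ is regular, then $m_P$ is continuous and tends to $\mathrm{MMSE}(X|M)$ as $\lambda\to\infty$.*

*Proof.* Part 1 follows from Theorem II.1 and from $m_P(\lambda)$ being an infimum of linear functionals of $P$.

Let $S$ be a finite-valued function of $X$ with $\mathrm E|X-S|^2\le\eta^2$. By Minkowski's inequality, every measurement $W$ satisfies

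$$\Big|\sqrt{\mathrm{MMSE}(X|W)}-\sqrt{\mathrm{MMSE}(S|W)}\Big|\le\eta .\tag{6}$$

For finite measures $\rho=(\rho_s)$ indexed by the values of $S$, define

$$\Phi(\rho)=\inf_g\sum_s\int|s-g|^2\,d\rho_s ,$$

where $g$ takes values in the convex hull of these values. If $\rho_s=\mathrm P(S=s,\,W\in\cdot)$, then $\Phi(\rho)=\mathrm{MMSE}(S|W)$. The functional $\Phi$ is monotone and positively homogeneous. With $D$ the diameter of the convex hull,

$$|\Phi(\rho)-\Phi(\rho')|\le D^2\sum_s\|\rho_s-\rho_s'\|_1 .\tag{7}$$

By (7) and Lemma A.1, parts 2 and 3 hold with $S$ in place of $X$. Letting $\eta\to0$ in (6) proves them for $X$. ∎

## Appendix B. Proof of Lemma III.1

For a compact set $F\subset\mathbb R$ and $\gamma>0$, write

$$J=\{\lambda\in\mathbb R:\operatorname{dist}(\lambda,F)\ge\gamma\}\cup\{\infty\}.\tag{8}$$

We first build a kernel whose projections have small support on $F$ and are bounded in $L^2$ on $J$. The essential point is that the bound does not depend on how small the support is.

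**Lemma B.1.** *Let $F\neq\emptyset$. There is $C=C(F,\gamma,d)$ such that, for every $\eta>0$, some smooth PDF $\kappa$ on $\mathbb R^{2d}$ supported in $\{|z|\le C\}$ satisfies*

$$\mathrm{Leb}(\pi_\lambda\operatorname{supp}\kappa)\le\eta\quad(\lambda\in F),\qquad\|\pi_\lambda\kappa\|_2\le C\quad(\lambda\in J).$$

*Proof.* By taking products, it suffices to treat $d=1$. Fix $q\in\mathbb N$ and a finite $2^{-q}$-net in $F$. List its points in increasing order, repeating each one $q$ times and the last one forever. Call this sequence $t_1\le t_2\le\cdots$. With independent fair bits $\xi_i$, let $\kappa_0$ be the law of

$$\sum_{i\ge1}2^{-i}\xi_i\,(-t_i,1).$$

Its support lies in a ball that depends only on $F$.

*Gains in $F$.* Given $\lambda\in F$, take the least $j\ge0$ with $|\lambda-t_i|\le2^{-q}$ for $j<i\le j+q$. The sum of the first $j$ terms of $\sum_i2^{-i}\xi_i(\lambda-t_i)$ takes at most $2^j$ values. The rest of the sum lies in an interval of length at most $2^{-j-q}(1+\operatorname{diam}F)$.

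Thus $\pi_\lambda\operatorname{supp}\kappa_0$ is covered by $2^j$ intervals of total length at most $2^{-q}(1+\operatorname{diam}F)$. For fixed $q$, the index $j$ is bounded uniformly in $\lambda$.

*Gains in $J$.* Given $\lambda\in J$, put $c_i=|\pi_\lambda(-t_i,1)|$. There is $c=c(F,\gamma)>0$ such that

$$c_i\ge c,\qquad\sum_i|c_{i+1}-c_i|\le\operatorname{diam}F .$$

Replace $\xi_i$ by $1-\xi_i$ wherever $\pi_\lambda(-t_i,1)<0$. This shows that $\pi_\lambda\kappa_0$ is a translate of the law of $U_0$, where

$$U_n=\sum_{i\ge1}2^{-i}c_{n+i}\xi_{n+i}.$$

For large $n$, $U_n$ is uniform on an interval of length at least $c$. Since $U_{n-1}=(c_n\xi_n+U_n)/2$, each $U_n$ has a bounded PDF $f_n$, and

$$f_{n-1}(x)=f_n(2x)+f_n(2x-c_n).$$

Writing $A_n=\|f_n\|_2^2$, we obtain

$$A_{n-1}=A_n+B_n,\qquad B_n=\int f_n(x)f_n(x-c_n)\,dx\in[0,A_n].$$

In particular, $A_n$ is non-increasing in $n$.

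The PDF $f_n$ is supported on $[0,c_n+\Delta_n]$ and is symmetric about the midpoint of this interval, where

$$\Delta_n=\sum_{i\ge1}2^{-i}(c_{n+i}-c_n),\qquad\sum_{n\geq1}|\Delta_n|\le\sum_{i\ge1}i2^{-i}\operatorname{diam}F=2\operatorname{diam}F .$$

We claim that

$$B_n\le(2|\Delta_n|/c)\,A_n.\tag{9}$$

If $\Delta_n\le0$, then $B_n=0$. If $\Delta_n\ge c$, the claim follows from $B_n\le A_n$.

Otherwise, let $\ell\ge0$ be the largest integer with $2^{-\ell}c>\Delta_n$. The event $U_n\le\Delta_n$ forces $\xi_{n+1}=\dots=\xi_{n+\ell}=0$, so $f_n(x)=f_{n+\ell}(2^\ell x)$ for almost every $x\in[0,\Delta_n]$. The Cauchy–Schwarz inequality and the symmetry of $f_n$ give

$$B_n\le\int_0^{\Delta_n}f_n^2\le2^{-\ell}A_{n+\ell}\le\frac{2\Delta_n}{c}A_n ,$$

which proves (9). Iterating the recursion yields

$$A_0\le c^{-1}\prod_{n\ge1}\big(1+2|\Delta_n|/c\big)\le c^{-1}\exp(4\operatorname{diam}F/c),$$

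independently of $q$.

Finally, take $q$ large and convolve $\kappa_0$ with a smooth PDF of sufficiently small support. Convolution does not increase the $L^2$ norms of the projections. It enlarges the boundedly many covering intervals by an arbitrarily small amount. ∎

Next, we average many small copies of this kernel.

**Lemma B.2.** *Let $F\ne\emptyset$, let $\mu$ be an a.c. measure on $\mathbb R^{2d}$, and let $\epsilon>0$. There is a compactly supported a.c. measure $\nu$ of the same mass, with $d_{\rm BL}(\nu,\mu)<\epsilon$, such that*

$$\mathrm{Leb}(\pi_\lambda\operatorname{supp}\nu)<\epsilon\quad(\lambda\in F),\qquad\|\pi_\lambda\nu-\pi_\lambda\mu\|_1<\epsilon\quad(\lambda\in J).$$

*Proof.* By truncation and normalization, we may assume that $\mu$ is a compactly supported probability measure. Fix $b\ge1$ and take $\kappa$ from Lemma B.1 with $\eta=b^{-2}$. For an integer $N\ge b$, set

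$$r=(b/N)^{1/d},\qquad\kappa_r(z)=r^{-2d}\kappa(z/r),\qquad\nu=\frac1N\sum_{i=1}^N\kappa_r(\cdot-Z_i),$$

where the $Z_i$ are independent with law $\mu$. For every sample and every $\lambda\in F$,

$$\mathrm{Leb}(\pi_\lambda\operatorname{supp}\nu)\le Nr^d\eta=1/b .$$

For $\lambda\in J$, let $H_\lambda=\|\pi_\lambda\nu-\pi_\lambda(\mu*\kappa_r)\|_1$. Both densities are supported in a ball $B$ that does not depend on $b$, $N$, or $\lambda$, and the second is the mean of the first. By independence and the Cauchy–Schwarz inequality,

$$\mathrm EH_\lambda\le\big(\mathrm{Leb}(B)\,C^2r^{-d}/N\big)^{1/2}=C'b^{-1/2},$$

where $C'$ does not depend on $b$ or $N$.

Changing one $Z_i$ changes $H_\lambda$ by at most $2/N$. The bounded differences inequality [12] therefore gives

$$\mathrm P\big(H_\lambda>(C'+1)b^{-1/2}\big)\le e^{-N/(2b)}.$$

Keep $b$ and $\kappa$ fixed and let $N\to\infty$. By Lemma A.1, $H_\lambda$ is Lipschitz in $\arctan\lambda$ with a deterministic constant $O(1/r)$. A union bound over a net of $O(N^{1/d})$ gains in $J$ shows that

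$$\sup_{\lambda\in J}H_\lambda\le(C'+2)b^{-1/2}$$

with probability tending to one. Moreover, $\|\mu*\kappa_r-\mu\|_1\to0$, and $\nu\to\mu$ weakly almost surely. Choose $b$ large, then $N$ large, and then a suitable sample. ∎

*Proof of Lemma III.1.* Let $\delta=1/L$ for a large integer $L$. The constants in $O(\delta)$ below depend only on the number of the measures $\mu_s$ and on their total mass.

*Step 1: Cutting into pieces.* Choose a closed ball $B\subset\mathbb R^{2d}$ with $\sum_s\mu_s(B^c)\le\delta$. By uniform continuity, there are $0<\gamma<\operatorname{dist}(0,K)$ and a finite Borel partition of $B$ into cells $Q$, with points $z_Q\in Q$, such that

$$|p_s(\lambda,z)-p_s(\lambda',z_Q)|\le\delta\qquad(z\in Q,\ |\lambda-\lambda'|\le\gamma).$$

A *piece* is a triple $\alpha=(s,Q,l)$ with $1\le l\le L$, and $s$ is its *label*. Put

$$\mu_\alpha=\delta\,\mu_s|_Q,\qquad F_\alpha=\{\lambda:p_s(\lambda,z_Q)\ge l\delta\}\subset K .$$

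Define $J_\alpha$ from $F_\alpha$ by (8). It contains $0$ and $\infty$.

At the gain $\lambda$, call $\alpha$ *exposed* if $\lambda\in F_\alpha$, *hidden* if $\lambda\in J_\alpha$, and *undecided* otherwise. For fixed $(s,Q)$, write $p=p_s(\lambda,z_Q)$. Exactly $\lfloor Lp\rfloor$ of its pieces are exposed. An undecided piece satisfies $p<l\delta\le p+\delta$, so there is at most one. Thus, uniformly in $\lambda$, the undecided pieces have total mass $O(\delta)$, and

$$\Big\|\sum_{\alpha\text{ hidden, with label }s}\mu_\alpha-\mu_{s,\lambda}\Big\|_1=O(\delta).\tag{10}$$

*Step 2: Replacing the pieces one at a time.* Let $n$ be the number of pieces, order them, and put $\tau=\delta/n^2$. If $F_\alpha$ is empty, take $\nu_\alpha=\mu_\alpha$. Otherwise, obtain $\nu_\alpha$ from Lemma B.2 applied to $\mu_\alpha$ and $F_\alpha$. Write $E_{\alpha,\lambda}=\pi_\lambda\operatorname{supp}\nu_\alpha$. We choose each tolerance in Lemma B.2 so small that:

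- (a) $d_{\rm BL}(\nu_\alpha,\mu_\alpha)<\tau$, and $\|\pi_\lambda\nu_\alpha-\pi_\lambda\mu_\alpha\|_1<\tau$ for $\lambda\in J_\alpha$.
- (b) For $\lambda\in F_\alpha$, the set $E_{\alpha,\lambda}$ has measure less than $\tau$ under $\mathrm{Leb}$, under every $\pi_\lambda\mu_\beta$, and under $\pi_\lambda\nu_\beta$ for every $\beta<\alpha$.
- (c) $\pi_\lambda\nu_\alpha(E_{\beta,\lambda})<\tau$ for all $\beta<\alpha$ and $\lambda\in F_\beta$.

Requirement (a) is part of Lemma B.2, and (b) follows from it and Lemma A.1. If $F_\alpha$ is empty, (c) follows directly from (b) for $\beta$.

Suppose that (c) failed for arbitrarily small tolerances. Then, for some $\beta<\alpha$, there would be measures $\nu^{(i)}\to\mu_\alpha$ weakly and gains $\lambda_i\to\lambda$ in $F_\beta$ with $\pi_{\lambda_i}\nu^{(i)}(E_{\beta,\lambda_i})\ge\tau$. Since $\operatorname{supp}\nu_\beta$ is compact, the set

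$$\{(\lambda',z):\pi_{\lambda'}z\in E_{\beta,\lambda'}\}$$

is closed. The portmanteau theorem, applied to the product of the point mass at $\lambda_i$ with $\nu^{(i)}$, gives $\pi_\lambda\mu_\alpha(E_{\beta,\lambda})\ge\tau$. This contradicts (b) for $\beta$.

Now put

$$\nu_s'=\mu_s|_{B^c}+\sum_{\alpha\text{ with label }s}\nu_\alpha .$$

Let $E_{s,\lambda}$ be the union of the sets $E_{\alpha,\lambda}$ over the exposed pieces with label $s$, minus the union over the exposed pieces with other labels. These sets are disjoint, and their total Lebesgue measure is at most $\delta$.

By (b) and (c), an exposed piece with label $s$ projects mass at most $n\tau$ outside $E_{s,\lambda}$, and a hidden piece projects mass at most $n\tau$ inside it. Summing over the pieces and using (a) and (10), we obtain (3) for $\nu_s'$ with error $O(\delta)$.

*Step 3: Restoring the marginals.* Fix $s$. Let $f,g$ be the two marginal densities of $\mu_s$, and let $f',g'$ be those of $\nu_s'$. By (a) at $\lambda=0$ and $\lambda=\infty$, both $\|f-f'\|_1$ and $\|g-g'\|_1$ are at most $\delta$. The measure

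$$\nu_s''=\min\{1,f(y)/f'(y)\}\,\min\{1,g(u)/g'(u)\}\;\nu_s'$$

has marginals $f''\le f$ and $g''\le g$. Its mass falls short of that of $\mu_s$ by some $w\le2\delta$. Put

$$\nu_s=\nu_s''+w^{-1}(f-f'')\otimes(g-g''),$$

omitting the last term if $w=0$. This a.c. measure has marginals $f$ and $g$, and $\|\nu_s-\nu_s'\|_1\le4\delta$. All errors in the lemma are therefore $O(\delta)$, and it remains to take $L$ large. ∎

## Appendix C. Proofs of Lemmata III.2 and III.3

*Proof of Lemma III.2.* Take $S$, $\eta$, $D$, and $\Phi$ as in the proof of Lemma A.2. Apply Lemma III.1 to

$$\mu_s=\mathrm P\big(S=s,\,(Y,M)\in\cdot\big),\qquad p_s(\lambda,z)=p(\lambda).$$

Given $(X,Y)$, draw $M'$ from the conditional law under $\nu_S$ of the second component given that the first equals $Y$. Since $\pi_0\nu_s=\pi_0\mu_s$, we have $\mathrm P(S=s,\,(Y,M')\in\cdot)=\nu_s$. Hence the law $P'$ of $(X,Y,M')$ is regular, $M'$ is distributed as $M$, and $d_{\rm BL}(P',P)\le2\eta+\epsilon$.

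By (3), (7), and the monotonicity of $\Phi$,

$$\Phi(\pi_\lambda\nu)\ge(1-p(\lambda))\,\Phi(\pi_\lambda\mu)-D^2\epsilon .$$

For the opposite bound, take an optimal estimator for $\pi_\lambda\mu$ and change its value to $s$ on each $E_{s,\lambda}$. By (3),

$$\Phi(\pi_\lambda\nu)\le(1-p(\lambda))\,\Phi(\pi_\lambda\mu)+D^2\epsilon+D^2\sum_s\pi_\lambda\mu_s\Big(\bigcup_{s'}E_{s',\lambda}\Big).$$

By Lemma A.1, the last term tends to zero with $\epsilon$, uniformly in $\lambda$. Choose $\eta$ small, then $\epsilon$ small, and use (6). ∎

*Proof of Lemma III.3.* Let $N$ be a standard Gaussian RVec independent of $(X,Y)$, and put $g(\sigma)=\mathrm{MMSE}(X|Y+\sigma N)$. Then $g\ge m_0$, and $g(\sigma)\to V$ as $\sigma\to\infty$ by Lemma A.2. Fix $v\in(\sup h,V)$ and $\sigma_0>0$ such that $g\ge v$ on $[\sigma_0,\infty)$. The function

$$\omega(r)=\sup_{|\lambda|\le r}\frac{h(\lambda)-m_0}{v-m_0}$$

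takes values in $[0,1)$, is non-decreasing, and tends to zero as $r\downarrow0$.

Let $R$ be a positive integer-valued variable, independent of $(X,Y,N)$, with $\mathrm P(R>n)=\omega(\sigma_0/n)$ for $n\ge1$. Then $\mathrm P(R\ge x)\ge\omega(\sigma_0/x)$ for all $x>0$. The noise $M=RN$ gives a regular law $P$. Revealing $R$ cannot increase the MMSE, so for $\lambda\ne0$,

$$m_P(\lambda)\ge\mathrm E\,g(|\lambda|R)\ge m_0+(v-m_0)\,\mathrm P\big(R\ge\sigma_0/|\lambda|\big)\ge h(\lambda).$$

At $\lambda=0$, both $m_P$ and $h$ equal $m_0$. ∎

## Appendix D. Proof of Theorem IV.1

Identify $\mathbb R^k$ with $\mathcal C=\{0,1\}^{\mathbb N}$ by a Borel isomorphism, and write $x|j$ for the first $j$ digits of $x$. Consider the weakly continuous maps $\mu:x\mapsto\mu_x$ from $\mathcal C$ to the compact set of couplings of the laws of $Y$ and $G$. They form a complete metric space under $\sup_xd_{\rm BL}(\mu_x,\mu_x')$.

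We will use $\mu_x$ as the law of $(Y,M)$ given $X=x$. Every such choice gives the correct law of $(X,Y)$, and makes $M$ independent of $X$ and distributed as $G$.

Call $\mu$ *simple* if it depends on finitely many digits and all its values are a.c. For simple $\mu$, let $f_{x,\lambda}$ be the density of $\pi_\lambda\mu_x$, and define the overlap

$$o_\mu(\lambda)=\int\min_xf_{x,\lambda}(w)\,dw .$$

Let $\mathcal S$ be the set of simple $\mu$ with $\inf_{\lambda\ne0}(o_\mu-e)>0$. It contains the constant map whose value is the independent coupling.

Define $\psi_j$ and $K_j$ by (4) with $e$ in place of $m$, and take $\chi_j$ as before. Let $\mathcal U_j$ consist of those $\mu\in\overline{\mathcal S}$ with the following property. For each $\lambda\in K_j$ there are continuous functions $h_v\ge0$ on $\mathbb R^d$, indexed by $v\in\{0,1\}^j$, such that $\sum_vh_v\le1$ and, for all $x$,

$$\int h_{x|j}\,d\pi_\lambda\mu_x>1-\psi_j(\lambda)-\frac1j,\qquad\sum_{v\ne x|j}\int h_v\,d\pi_\lambda\mu_x<\frac1j .\tag{11}$$

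For fixed $(h_v)$, all terms in (11) are continuous in $(\mu,\lambda,x)$. Since $\mathcal C$ and $K_j$ are compact, $\mathcal U_j$ is relatively open.

*Step 1: $\mathcal U_j$ is dense.* Let $\mu\in\mathcal S$ depend only on $s=x|n$, where $n\ge j$. For $\lambda\ne0$, put

$$g_\lambda=\min\{1,\psi_j(\lambda)/o_\mu(\lambda)\}\,\min_sf_{s,\lambda}.$$

This function is at most each $f_{s,\lambda}$, has integral $\min\{o_\mu(\lambda),\psi_j(\lambda)\}$, and is $L^1$-continuous in $\lambda$.

Given $\epsilon>0$, there are continuous functions $q_s:K_{j+1}\times\mathbb R^d\to[0,1]$ with

$$\|q_s(\lambda,\cdot)f_{s,\lambda}-g_\lambda\|_1<\epsilon\qquad(\lambda\in K_{j+1}).$$

Indeed, at a fixed gain we can approximate $g_\lambda/f_{s,\lambda}$ in $L^1(f_{s,\lambda})$ by a continuous $[0,1]$-valued function. The same function works at nearby gains by Lemma A.1. A finite partition of unity on $K_{j+1}$ joins these choices.

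Apply Lemma III.1 with

$$p_s(\lambda,z)=\chi_j(\lambda)\big(1-q_s(\lambda,\pi_\lambda z)\big),$$

extended by zero outside $K_{j+1}$. This yields a simple $\nu$ within $\epsilon$ of $\mu$. For $\lambda\ne0$, the restriction of $\pi_\lambda\nu_s$ to $E_{s,\lambda}^c$ is within $2\epsilon$ in $L^1$ of

$$(1-\chi_j(\lambda))f_{s,\lambda}+\chi_j(\lambda)g_\lambda\ \ge\ g_\lambda .$$

Consequently $o_\nu\ge\min\{o_\mu,\psi_j\}-2^{n+1}\epsilon$ on $\lambda\neq0$, so $\nu\in\mathcal S$ for small $\epsilon$.

For $\lambda\in K_j$ we have $\chi_j(\lambda)=1$, and therefore

$$\pi_\lambda\nu_s(E_{s,\lambda})\ge1-\psi_j(\lambda)-2\epsilon .$$

Also, by (3),

$$\pi_\lambda\nu_s\Big(\bigcup_{s'\ne s}E_{s',\lambda}\Big)\le\epsilon+\pi_\lambda\mu_s\Big(\bigcup_{s'}E_{s',\lambda}\Big),$$

which is uniformly small by Lemma A.1.

For small $\epsilon$, then, $\nu$ satisfies (11) with $h_v$ the indicator of $\bigcup_{s|j=v}E_{s,\lambda}$. These finitely many sets are disjoint. Regularity of the measure $\sum_s\pi_\lambda\nu_s$ and Urysohn's lemma let us replace their indicators by continuous $[0,1]$-valued functions with disjoint supports, keeping the strict inequalities. Hence $\nu\in\mathcal U_j$.

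*Step 2: The erased part.* By Baire's theorem, choose $\mu\in\bigcap_j\mathcal U_j$. Fix $\lambda\ne0$, and take $\mu^{(i)}\in\mathcal S$ converging to $\mu$.

By the definition of $\mathcal S$, there is a measure $\rho^{(i)}$ of mass $e(\lambda)$ with $\rho^{(i)}\le\pi_\lambda\mu_x^{(i)}$ for all $x$. This domination makes the sequence tight. A weak limit point $\rho$ has mass $e(\lambda)$ and satisfies $\rho\le\pi_\lambda\mu_x$ for all $x$. Thus

$$\pi_\lambda\mu_x=\rho+\sigma_x,\qquad\sigma_x\ge0,\qquad\sigma_x(\mathbb R^d)=1-e(\lambda).\tag{12}$$

*Step 3: The decoder.* For each $j$ with $\lambda\in K_j$, take $(h_v)$ from (11). Applying its second inequality to two points with different prefixes gives $\sum_v\int h_v\,d\rho<2/j$. Its first inequality and (12) then give

$$\int(1-h_{x|j})\,d\sigma_x\le\psi_j(\lambda)-e(\lambda)+3/j .$$

Define $d_j(w)=v$ if $h_v(w)>1/2$, and $d_j(w)=\,?$ if there is no such $v$. By Markov's inequality,

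$$\rho(d_j\ne\,?)\le4/j,\qquad\sigma_x(d_j\ne x|j)\le2\big(\psi_j(\lambda)-e(\lambda)+3/j\big).$$

Both bounds tend to zero, and neither depends on $x$. Pass to a subsequence along which they are summable.

Define $D(w)=x$ if $d_j(w)=x|j$ for all large $j$ in this subsequence, and $D(w)=\,?$ if no such $x$ exists. This map is well defined and Borel. By the Borel–Cantelli lemma, $D=\,?$ holds $\rho$-almost everywhere, and for every $x$, $D=x$ holds $\sigma_x$-almost everywhere.

Put $D_\lambda(w)=D(w/\sqrt{1+\lambda^2})$. Property 1 follows from (12). Property 2 holds because $\rho$ does not depend on $x$, and $X$ is determined whenever there is no erasure. For $\lambda=0$, take $D_0\equiv\,?$. ∎
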